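# The price of Gaussian predictive densities under general parameter constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much minimax Kullback–Leibler risk can be lost, in a Gaussian linear model, by requiring the predictive density to be Gaussian. Let $r$ be the ratio of future to past variances. Over sparse vectors the loss is known to be a factor $1+r^{-1}$, and over ellipsoids it vanishes asymptotically. We prove that over every compact convex set, in every dimension and for all designs, it is at most a universal constant times $(1+r^{-1})^{1/2}$. Over sets of type $p<2$ it is at most of order $(1+r^{-1})^{1-p/2}$. These orders are attained. For every norm, the worst-case exponent is determined by its Rademacher type, and the loss is bounded if and only if the norm has weak type 2.

*AMS subject classifications.* Primary 62C20; secondary 62M20, 46B07.

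*Keywords.* Predictive density, within-family risk, minimax, convex constraint, Rademacher type.

## 1. Introduction and main result

### 1.1. Background

We work in the regression model of George and Xu (2008). The past $X$ and the future $Y$ are independent given a parameter $\theta$, which lies in a known compact set $\Theta\subset\mathbb R^n$. The known variances are absorbed into the designs.

**Gaussian regression model**
$$\textbf{M.1}\qquad X\sim N(A\theta,I),\qquad Y\sim N(B\theta,I).$$

The matrices may have any rank. We say that the designs have *variance ratio* $r>0$ if
$$B^{\mathsf T}B\preceq r^{-1}A^{\mathsf T}A.\tag{1.1}$$
Small $r$ means that a long future is predicted from a short past. The basic example is the sequence model with past variance $1$ and future variance $r$.

**Orthogonal model**
$$\textbf{M.2}\qquad A=I,\qquad B=r^{-1/2}I.$$

A predictive density $\hat p$ has risk
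$$\rho(\theta,\hat p)=\mathbb E_\theta\,\mathrm{KL}\big(N(B\theta,I)\,\|\,\hat p(\cdot\mid X)\big).$$
Let $\mathcal G$ be the class of densities $N(\hat\mu(X),\hat\Sigma(X))$, with arbitrary measurable mean and positive definite covariance. We compare
$$R=\inf_{\hat p}\sup_{\theta\in\Theta}\rho(\theta,\hat p)\qquad\text{and}\qquad R_{\mathcal G}=\inf_{\hat p\in\mathcal G}\sup_{\theta\in\Theta}\rho(\theta,\hat p),$$
and call $R_{\mathcal G}/R$ the *inefficiency* of the Gaussian family.

### Our contributions

Mukherjee and Johnstone (2012) studied the within-family risk because optimal predictive densities are usually mixtures that are hard to use in high dimensions. They found that product Gaussian densities have asymptotic inefficiency $1+r^{-1}$ over sparse vectors in M.2; see also Mukherjee and Johnstone (2015). They contrasted this with ellipsoids, over which Gaussian densities are asymptotically minimax (Xu and Liang, 2010). Later work has developed non-Gaussian rules for the sparse problem (Mukherjee and Johnstone, 2022; Zhai and Ročková, 2026).

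These two cases leave open which property of a constraint makes the Gaussian family adequate. We show that they are the ends $p=0$ and $p=2$ of a single scale. Our upper bounds are non-asymptotic, need no coordinate structure, and contain no logarithmic factors.

The corresponding question in point estimation asks when linear rules are nearly minimax (Donoho, Liu and MacGibbon, 1990; Juditsky and Nemirovski, 2018). Neykov (2025) connects it with type 2. Here the location estimate may be nonlinear, and the answer differs: for fixed $r$ the inefficiency is bounded over all convex sets, and geometry decides its growth as $r\to0$.

### 1.2. Description of the main results

#### Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathsf I$ for mutual information. The letters $G$ and $Z$, with any decoration, denote standard normal vectors. The constants $c,C>0$ are universal, and $c_p,C_p>0$ depend only on $p$. They may change between lines.

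Translating $\Theta$ changes neither minimax risk. We assume that $\Theta$ is *star-shaped*, that is, $t\Theta\subset\Theta$ for $0\le t\le1$. We say that $\Theta$ has *type $p$ with constant $T\ge1$* in the following cases.

* For $0<p\le1$: every sum of $m$ points of $\Theta$ lies in $Tm^{1/p}\Theta$, for every $m$.
* For $1<p\le2$: $\Theta$ is the unit ball of a norm satisfying $\mathbb E\|\sum_j\pm x_j\|\le T(\sum_j\|x_j\|^p)^{1/p}$ for all finite families $(x_j)$, with independent fair signs.

Every convex set containing $0$, symmetric or not, has type 1 with $T=1$. For $0<p\le2$, the $\ell_p$ balls and the Schatten-$p$ balls of matrices have type $p$ with dimension-free constants.

Suppose $\Theta$ is the unit ball of a norm. For linear maps $u:\mathbb R^N\to\mathbb R^n$ and $v:\mathbb R^n\to\mathbb R^N$, put
$$\ell(u)=(\mathbb E\|uG\|^2)^{1/2},\qquad \ell^*(v)=\sup_{\ell(u)\le1}\operatorname{tr}(vu),\qquad a_j(v)=\min_Q\max_{\theta\in\Theta}|Qv\theta|,$$
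where $Q$ ranges over orthogonal projections of corank less than $j$. The *weak type 2 constant* $T_w\ge1$ is the least number such that $\sqrt j\,a_j(v)\le T_w\ell^*(v)$ for all $N,v,j$. Type 2 with constant $T$ implies $T_w\le CT$ (Milman and Pisier, 1986; Pisier, 1989, Chapter 11).

#### Results

**Theorem 1.1.** *Consider M.1 with variance ratio $r$. If $\Theta$ has type $p\in(0,2)$ with constant $T$, then*
$$R_{\mathcal G}\le C_pT^p\,(1+r^{-1})^{1-p/2}\,R.$$
*In particular, for every compact convex set,*
$$R_{\mathcal G}\le C\,(1+r^{-1})^{1/2}\,R.$$
*For every compact star-shaped set, $R_{\mathcal G}\le(1+r^{-1})R$.*

One density attains all these bounds. It is centered at a posterior mean and flattened by a non-random covariance matrix (Lemma 2.1). Flattening is necessary. Over large Euclidean balls in M.2, the minimax plug-in risk approaches $n/(2r)$, while $R\le\frac n2\log(1+r^{-1})$.

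The next result shows that data-dependent covariance matrices cannot improve the orders.

**Theorem 1.2.** *For every $r>0$ and $p\in(0,2]$, there is an $\ell_p$ ball for which, in M.2,*
$$R_{\mathcal G}\ge c\,(1+r^{-1})^{1-p/2}R>0.$$
*The supremum of $R_{\mathcal G}/R$ over all dimensions and compact star-shaped sets is exactly $1+r^{-1}$.*

Type is also necessary. Fix any norm on the finitely supported sequences, and let $\Theta_n$ be its unit ball in $\mathbb R^n$. Let $p_*$ be the supremum of those $p\in[1,2]$ for which all $\Theta_n$ have type $p$ with a common constant. Let $\mathcal E(r)$ be the supremum of $R_{\mathcal G}/R$ over all $\Theta_n$ and all designs with variance ratio $r$ and $B\ne0$.

**Theorem 1.3.** *For every such norm, $\mathcal E(r)\ge c(1+r^{-1})^{1-p_*/2}$ for all $r$, and*
$$\lim_{r\to0}\frac{\log\mathcal E(r)}{\log(1/r)}=1-\frac{p_*}2.$$

**Theorem 1.4.** *If $\Theta$ is the unit ball of a norm, then $R_{\mathcal G}\le CT_w^2R$ for all designs, whether or not (1.1) holds. Moreover, $\sup_r\mathcal E(r)<\infty$ if and only if the weak type 2 constants of the $\Theta_n$ are bounded.*

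We do not determine the best constants $C_p$, and we make no claim about the cost of computing the posterior mean.

### 1.3. Organization of the paper

Section 2 proves Theorem 1.1. Section 3 proves Theorems 1.2 and 1.3, and Section 4 proves Theorem 1.4. The Appendix contains two lemmas on priors that satisfy the constraint only on average.

## 2. Upper bounds on the within-family risk

**Heuristic idea.** Flattening handles cheaply the directions in which the posterior variance is large. The costly errors are those spread thinly over many directions. Suppose such an error has total size $k$, so that it costs a Gaussian density about $k/r$.

A set of type $p$ has room for $\sqrt r$ times a sum of $m\approx r^{-p/2}$ of its points. If the $m$ errors add up, this sum is hard to estimate even from the future data, which forces $R\gtrsim mk$. The ratio is then at most of order $r^{p/2-1}$.

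The difficulty is to prove that the errors add up. We do so by correlating all the summands with one Gaussian vector, while keeping them nearly orthogonal. The use of sums recalls Maurey's empirical method (Pisier, 1981).

### 2.1. Bayes risks and Gaussian channels

Write $\operatorname{mmse}(\xi\mid\mathcal F)=\mathbb E|\xi-\mathbb E[\xi\mid\mathcal F]|^2$. Let $\xi$ be square integrable, and let $O_t=\sqrt t\,\xi+G$ with $G$ independent of $(\xi,\mathcal F)$. The identity of Guo, Shamai and Verdú (2005) gives
$$\frac t2\operatorname{mmse}(\xi\mid\mathcal F,O_t)\le\mathsf I(\xi;O_t\mid\mathcal F)=\frac12\int_0^t\operatorname{mmse}(\xi\mid\mathcal F,O_u)\,du\le\frac t2\operatorname{mmse}(\xi\mid\mathcal F).\tag{2.1}$$
Its predictive form is in Brown, George and Xu (2008). For bounded $\xi$ we also have (Payaró and Palomar, 2009)
$$\frac d{dt}\operatorname{mmse}(\xi\mid\mathcal F,O_t)=-\mathbb E\operatorname{tr}\big[\operatorname{Cov}(\xi\mid\mathcal F,O_t)^2\big].\tag{2.2}$$
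A law with mean $x$ has divergence at least $|x|^2/2$ from $N(0,I)$. Hence a standard normal $W$ satisfies
$$\mathbb E\big|\mathbb E[W\mid\mathcal F]\big|^2\le2\,\mathsf I(W;\mathcal F).\tag{2.3}$$
We often use that $A_1\theta+Z_1$ can be simulated from $A_2\theta+Z_2$ when $A_1^{\mathsf T}A_1\preceq A_2^{\mathsf T}A_2$.

For a random parameter $\vartheta$ in M.1, put $J(\vartheta)=\mathsf I(\vartheta;Y\mid X)$. This is the unrestricted Bayes risk, so $J(\vartheta)\le R$ whenever $\vartheta\in\Theta$ almost surely.

**Lemma 2.1.** *For a prior $\pi$ on $\Theta$, let $V_\pi=\operatorname{Cov}_\pi(B\theta\mid X)$. The least Bayes risk in $\mathcal G$ is $\frac12\mathbb E\log\det(I+V_\pi)$. Furthermore,*
$$R_{\mathcal G}\le\bar R:=\max_\pi\tfrac12\log\det(I+\mathbb EV_\pi).$$
*For a maximizing $\pi$, the density $g_\pi=N(\mathbb E_\pi[B\theta\mid X],\,I+\mathbb EV_\pi)$ has risk at most $\bar R$ throughout $\Theta$.*

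*Proof.* Twice the loss of $N(\mu,S)$ is
$$\log\det S+\operatorname{tr}\big[S^{-1}\{I+(\mu-B\theta)(\mu-B\theta)^{\mathsf T}\}-I\big].$$
Minimizing its posterior expectation gives the first assertion. If $S$ must be non-random, the same calculation gives the Bayes rule $g_\pi$, with Bayes risk $\frac12\log\det(I+\mathbb EV_\pi)$. This is weakly continuous in $\pi$ because $\Theta$ is compact, so a maximizer $\pi$ exists.

Fix $\theta\in\Theta$ and put $\pi_\eta=(1-\eta)\pi+\eta\delta_\theta$. The risk of $g_{\pi_\eta}$ averages to at most $\bar R$ under $\pi_\eta$, and to at least $\bar R$ under $\pi$. Thus $\rho(\theta,g_{\pi_\eta})\le\bar R$. Let $\eta\to0$ and use bounded convergence. ∎

For the rest of this section assume (1.1), and define
$$U=\sqrt r\,B,\qquad X_s=\sqrt s\,A\theta+Z,\qquad\Gamma_\pi(s)=\mathbb E\operatorname{Cov}_\pi(U\theta\mid X_s).$$
Then $U^{\mathsf T}U\preceq A^{\mathsf T}A$ and $\mathbb EV_\pi=\Gamma_\pi(1)/r$. If $\pi^b$ is the law of $b\theta$ for $0<b\le1$, then $\pi^b$ is a prior on $\Theta$ and
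$$\Gamma_{\pi^b}(s)=b^2\,\Gamma_\pi(b^2s).\tag{2.4}$$
The pair $(X,Y)$ can be simulated from $X_{1+1/r}$. Taking $b^2=r/(1+r)$ and using (2.1), we obtain
$$R\ge\frac1{2r}\operatorname{tr}\Gamma_{\pi^b}(1+1/r)=\frac{\operatorname{tr}\Gamma_\pi(1)}{2(1+r)}.\tag{2.5}$$
Since $\log\det(I+S)\le\operatorname{tr}S$, this proves $\bar R\le(1+r^{-1})R$.

### 2.2. A coupling with small conditional mean

The next lemma replaces a Gaussian vector $G$ by another one, $W$. The new vector keeps a fixed share of the correlation with $h(G)$, yet the conditional mean of $h(G)$ given $W$ is small.

Following the spectrum of a matrix process by Itô's formula is an idea from stochastic localization (Eldan, 2013). Paouris and Pathak (2026) use it to obtain sharp covering estimates. The convexity used below also underlies the matrix entropy inequalities of Chen and Tropp (2014).

**Lemma 2.2.** *Let $h:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivatives of every order and $\mathbb Eh(G)=0$. Suppose its Jacobian $H$ is symmetric and positive semidefinite, and*
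$$\mathbb EH(G)\preceq aI,\qquad\mathbb E\operatorname{tr}H(G)=\kappa>0,\qquad\mathbb E\operatorname{tr}[H(G)^2]\le b\kappa.$$
*For every $\lambda\ge e^6a$, there is a standard normal $W$, coupled with $G$, such that*
$$\mathbb E\big|\mathbb E[h(G)\mid W]\big|^2\le\lambda\kappa,\qquad\mathbb E\langle h(G),W\rangle\ge\frac\kappa2\min\left\{1,\frac{\log(\lambda/a)}{4\log(1+b/a)}\right\}.$$

*Proof.* Let $G=\beta_1$, where $\beta$ is a Brownian motion with filtration $(\mathcal F_u)$. Put $H_u=\mathbb E[H(G)\mid\mathcal F_u]$ and $H_u^i=\mathbb E[\partial_iH(G)\mid\mathcal F_u]$. By Itô's formula,
$$h(G)=\int_0^1H_u\,d\beta_u,\qquad dH_u=\sum_iH_u^i\,d\beta_u^i.$$

We first show that, for a while, most of the trace of $H_u$ comes from eigenvalues below $\lambda$. Let $f(x)=(x+a)\log(1+x/a)-x$ and $\phi(u)=\mathbb E\operatorname{tr}f(H_u)$. Itô's formula gives
$$\phi'(u)=\frac12\sum_i\mathbb E\,\Psi(H_u+aI,H_u^i),\qquad\Psi(S,D)=\int_0^\infty\operatorname{tr}\big[D(S+vI)^{-1}D(S+vI)^{-1}\big]\,dv.$$
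By Lieb (1973, Theorem 3), $\Psi$ is jointly convex for positive definite $S$ and symmetric $D$. Each pair $(H_u,H_u^i)$ is a martingale. Therefore $\phi'$ is nondecreasing, and $\phi$ is convex.

For $x\ge0$ we have $0\le f(x)\le x\log(1+x/a)$. Hence $\phi(0)\le\kappa$. Jensen's inequality, with each eigenvalue weighted by its size, gives $\phi(1)\le\kappa\log(1+b/a)$. Also $f(x)\ge x\{\log(\lambda/a)-1\}$ for $x>\lambda$.

Let $Q_u$ be the spectral projection of $H_u$ for $[0,\lambda]$. These bounds and the convexity of $\phi$ give
$$\mathbb E\operatorname{tr}[H_u(I-Q_u)]\le\kappa\,\frac{1+u\log(1+b/a)}{\log(\lambda/a)-1}.$$
Let $u_0$ be the minimum in the statement. Since $\log(\lambda/a)\ge6$, the right side is at most $\kappa/2$ for $u\le u_0$.

With an independent Brownian motion $\beta'$, define
$$W_u=\int_0^uQ_v\,d\beta_v+\int_0^u(I-Q_v)\,d\beta'_v,\qquad W=W_1.$$
By Lévy's characterization, $(W_u)$ is a Brownian motion. Moreover,
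$$\mathbb E\langle h(G),W\rangle=\int_0^1\mathbb E\operatorname{tr}[H_uQ_u]\,du\ge\kappa u_0/2.$$
Every centered square integrable function of $W$ is a stochastic integral against $(W_u)$. Since $Q_u(I-Q_u)=0$, it is orthogonal to $\int_0^1H_u(I-Q_u)\,d\beta_u$. Consequently
$$\mathbb E\big|\mathbb E[h(G)\mid W]\big|^2\le\mathbb E\Big|\int_0^1H_uQ_u\,d\beta_u\Big|^2=\int_0^1\mathbb E\operatorname{tr}[H_u^2Q_u]\,du\le\lambda\kappa.\qquad∎$$

### 2.3. The spectrum of the estimation error

Let $\Gamma\wedge\varepsilon$ be the matrix obtained by truncating the eigenvalues of $\Gamma$ at $\varepsilon$. Define
$$w(\varepsilon)=\sup_\pi\operatorname{tr}(\Gamma_\pi(1)\wedge\varepsilon).$$

**Lemma 2.3.** *If $r\le1$ and $\Theta$ has type $p<2$ with constant $T$, then*
$$w(\varepsilon)\le C_pR\,\max(\varepsilon,T^2r)^{p/2}\qquad\text{for all }\varepsilon>0.$$

*Proof.* The function $w$ is continuous and nondecreasing, and $w\le4R$ by (2.5). Fix $\varepsilon$ maximizing $w(\varepsilon)\varepsilon^{-p/2}$ over $[T^2r,\infty)$. It suffices to prove the bound at this point. We may assume that $w(\varepsilon)>0$ and that $\varepsilon$ is below a small constant depending only on $p$.

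Set
$$m=\lfloor\varepsilon^{-p/2}\rfloor,\qquad\delta=\varepsilon^{(2-p)/4},\qquad\lambda=\varepsilon/\delta,\qquad\sigma=2\delta^2.$$
Then
$$m\lambda\le\delta,\qquad2rm\le\sigma,\qquad\sqrt r\,Tm^{1/p}\le1.\tag{2.6}$$

*Step 1: Isolating the thinly spread error.* Define $K$ by $K^{1-p/2}=16$. Choose $\pi$ with $\operatorname{tr}(\Gamma_\pi(1)\wedge\varepsilon)\ge\frac34w(\varepsilon)$, and write $\Gamma=\Gamma_\pi$. Let $P$ be the spectral projection of $\Gamma(1/4)$ for $[0,K\varepsilon]$, and put $k=\operatorname{tr}[P\Gamma(1/4)]$.

By (2.4) and the choice of $\varepsilon$,
$$k+K\varepsilon\operatorname{tr}(I-P)=\operatorname{tr}(\Gamma(1/4)\wedge K\varepsilon)\le4w(K\varepsilon)\le4K^{p/2}w(\varepsilon).$$
In particular $\varepsilon\operatorname{tr}(I-P)\le w(\varepsilon)/4$. We also have $\operatorname{tr}(\Gamma(1)\wedge\varepsilon)\le\operatorname{tr}[P\Gamma(1)]+\varepsilon\operatorname{tr}(I-P)$. With $\alpha=K^{-p/2}/8$, it follows that
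$$k\ge\operatorname{tr}[P\Gamma(1)]\ge w(\varepsilon)/2\ge\alpha k.\tag{2.7}$$
It is now enough to show that $R\ge c_pmk$.

*Step 2: Choosing two noise levels.* Let $\theta\sim\pi$, $\xi=PU\theta$ and $O_t=\sqrt t\,\xi+G$, with $G$ independent of $(\theta,X_s)$. Put
$$S_{s,t}=\operatorname{Cov}(\xi\mid X_s,O_t),\qquad g(s,t)=\mathsf I(\theta;O_t\mid X_s).$$
For $s,t\in[1/4,1/2]$, the pair $(X_s,O_t)$ can be simulated from $X_1$. Hence
$$\mathbb ES_{s,t}\preceq P\Gamma(1/4)P\preceq K\varepsilon I,\qquad\alpha k\le\mathbb E\operatorname{tr}S_{s,t}\le k.\tag{2.8}$$

By (2.1), $g$ is nonincreasing in $s$, and $0\le g\le k/4$ for $s\ge1/4$ and $t\le1/2$. So the average of $g(s,t)-g(s+\sigma,t)$ over $[1/4,1/2]^2$ is at most $\sigma k$. By (2.2), the average of $\mathbb E\operatorname{tr}[S_{s,t}^2]$ is at most $4k$. We can therefore fix $(s,t)$ in this square with
$$g(s,t)-g(s+\sigma,t)\le2\sigma k,\qquad\mathbb E\operatorname{tr}[S_{s,t}^2]\le8k.\tag{2.9}$$

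*Step 3: Coupling one summand to a Gaussian vector.* Let $\theta'$ be a fresh posterior draw given $(X_s,O_t)$, so that $(\theta',X_s,O_t)$ has the law of $(\theta,X_s,O_t)$. Define
$$\zeta=PU\theta'-\mathbb E[\xi\mid X_s],\qquad h(z)=\mathbb E[\zeta\mid G=z].$$
Then $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le k$. Writing $\hat\xi(x,o)=\mathbb E[\xi\mid X_s=x,O_t=o]$, we have
$$h(z)=\mathbb E\,\hat\xi(X_s,\sqrt t\,\xi+z)-\mathbb E\xi.$$
The derivatives of $\hat\xi$ in $o$ are multiples of posterior cumulants of the bounded vector $\xi$. Thus $h$ has bounded derivatives, and its Jacobian is $\sqrt t\,\mathbb E[S_{s,t}\mid G=z]$.

By (2.8), (2.9) and Jensen's inequality, Lemma 2.2 applies with $a=K\varepsilon$, $b=8/\alpha$ and $\alpha k/2\le\kappa\le k$. As $\varepsilon\to0$,
$$\lambda/a\to\infty,\qquad\frac{\log(\lambda/a)}{\log(1+b/a)}\to\frac{2-p}4.$$
Draw $W$ from its conditional law given $G$, independently of everything else. For some $\gamma\in(0,1]$ depending only on $p$, we obtain
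$$\mathbb E\big|\mathbb E[\zeta\mid W]\big|^2\le\lambda k,\qquad\mathbb E\langle\zeta,W\rangle\ge\gamma k.\tag{2.10}$$

Let $\tilde X=\sqrt\sigma A\theta'+\tilde Z$, with fresh noise. The vector $W$ is independent of $X_s$. It is also conditionally independent of $(\theta',\tilde X)$ given $(X_s,O_t)$. Data processing and the chain rule yield
$$\begin{aligned}\mathsf I(W;\theta',X_s,\tilde X)&\le g(s,t)\le k/4,\\ \mathsf I(W;X_s,\tilde X)&\le\mathsf I(O_t;\tilde X\mid X_s)=g(s,t)-g(s+\sigma,t)\le2\sigma k.\end{aligned}\tag{2.11}$$
The equality uses that $(X_s,\tilde X)$ is equivalent, as an observation of $\theta'$, to one observation at level $s+\sigma$.

*Step 4: The new prior.* Put $L=\lceil1/\delta\rceil$ and $N=(L+1)m\le3m/\delta$. Given $W$, draw $N$ independent copies $(\theta_j,X^j,\tilde X^j,\zeta_j)$ of $(\theta',X_s,\tilde X,\zeta)$ from its conditional law.

Set $\omega_j=1$ for $j\le m$. For $j>m$, set $\omega_j=0$ if $p\le1$, and $\omega_j=-1/L$ if $p>1$. Define
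$$\vartheta=\sqrt r\sum_{j\le N}\omega_j\theta_j,\qquad\Xi=\sum_{j\le N}\omega_j\zeta_j,\qquad\Xi_0=\sum_{j\le m}\zeta_j.$$

If $p\le1$, then $\vartheta\in\Theta$ by (2.6). If $p>1$, then $\sum\omega_j=0$, so $\vartheta$ is centered given $W$. Also $\sum|\omega_j|^p\le2m$. Symmetrize conditionally on $W$, and use Kahane's inequality, which bounds the $L^6$ norm of a Rademacher sum in any normed space by $C$ times its $L^1$ norm. This gives
$$(\mathbb E\|\vartheta\|^6)^{1/6}\le C\sqrt r\,T(2m)^{1/p}\le C'.\tag{2.12}$$

For any real coefficients $b_j$, conditional independence and (2.10) give
$$\mathbb E\Big|\sum b_j\zeta_j\Big|^2\le k\sum b_j^2+\lambda k\Big(\sum b_j\Big)^2.$$
Therefore
$$\mathbb E|\Xi|^2\le2mk,\qquad\mathbb E|\Xi_0|^2\le2mk,\qquad\mathbb E|\Xi-\Xi_0|^2\le2\delta mk.\tag{2.13}$$

*Step 5: The errors add up.* Let $\eta=\gamma^2/64$, $F=\sqrt\eta\,PB$ and $Y_*=F\vartheta+Z_*$, with fresh noise. Let $\mathcal D_0$ be generated by all the pairs $(X^j,\tilde X^j)$. Let $\mathcal H_0$ be generated by $\mathcal D_0$ and $\theta_1,\dots,\theta_m$. Adjoin $Y_*$ to each to obtain $\mathcal D\subset\mathcal H$.

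The difference $F\vartheta-\sqrt\eta\,\Xi$ is $\mathcal D_0$-measurable. By (2.1) and (2.13), both $\mathsf I(W;Y_*\mid\mathcal D_0)$ and $\mathsf I(W;Y_*\mid\mathcal H_0)$ are at most $\eta mk$. Information about $W$ is subadditive over variables that are independent given $W$. As $2\sigma N\le12\delta m$, (2.11) gives, for small $\delta$,
$$\mathsf I(W;\mathcal D)\le(12\delta+\eta)mk,\qquad\mathsf I(W;\mathcal H)\le(\tfrac14+12\delta+\eta)mk\le mk/2.$$

Put $V=\mathbb E[W\mid\mathcal H]-\mathbb E[W\mid\mathcal D]$. Then $\mathbb E[V\mid\mathcal D]=0$, and $\mathbb E|V|^2\le mk$ by (2.3). Since $\Xi_0$ is $\mathcal H$-measurable, (2.3), (2.10) and (2.13) give
$$\begin{aligned}\mathbb E\langle\Xi,V\rangle&=\mathbb E\langle\Xi_0,W\rangle-\mathbb E\langle\Xi_0,\mathbb E[W\mid\mathcal D]\rangle+\mathbb E\langle\Xi-\Xi_0,V\rangle\\&\ge\big(\gamma-2\sqrt{12\delta+\eta}-\sqrt{2\delta}\big)mk\ \ge\ \gamma mk/2\end{aligned}$$
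for small $\delta$. Subtracting $\mathbb E[\Xi\mid\mathcal D]$ from $\Xi$ does not change the left side. By Cauchy–Schwarz,
$$\operatorname{mmse}(\Xi\mid\mathcal D)\ge\gamma^2mk/4.$$

*Step 6: Returning to prediction.* The vector $\sqrt{r/\sigma}\sum_j\omega_j\tilde X^j$ equals $A\vartheta$ plus independent Gaussian noise. By (2.6), that noise has variance at most $2rm/\sigma\le1$ per coordinate. So the pair $(A\vartheta+Z,Y_*)$ can be simulated from $\mathcal D$, and
$$e(\vartheta):=\operatorname{mmse}(F\vartheta\mid A\vartheta+Z,\ F\vartheta+Z_*)\ge\eta\gamma^2mk/4.$$

On the other hand, $F^{\mathsf T}F\preceq B^{\mathsf T}B$. By (2.1), every $\Theta$-valued $\vartheta_0$ satisfies $e(\vartheta_0)\le2J(\vartheta_0)\le2R$. If $p\le1$, this applies directly to $\vartheta$. If $p>1$, Lemma A.1 and (2.12) give $e(\vartheta)\le CR$.

In both cases $R\ge c_pmk$. By (2.7), $mk\ge\varepsilon^{-p/2}w(\varepsilon)/4$, which completes the proof. ∎

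*Proof of Theorem 1.1.* The star-shaped bound was proved after (2.5). It implies the other bounds when $r\ge1$. For $r\le1$, apply the identity
$$\log(1+x/r)=\int_0^\infty\frac{\min(x,\varepsilon)}{(r+\varepsilon)^2}\,d\varepsilon$$
to the eigenvalues of $\Gamma_\pi(1)$. Lemmas 2.1 and 2.3 give
$$2R_{\mathcal G}\le2\bar R\le\int_0^\infty\frac{w(\varepsilon)}{(r+\varepsilon)^2}\,d\varepsilon\le C_pT^pR\int_0^\infty(r+\varepsilon)^{p/2-2}\,d\varepsilon=\frac{C_pT^p}{1-p/2}\,r^{p/2-1}R.\qquad∎$$

## 3. Lower bounds and the role of type

We use a single-spike prior, a standard device in sparse minimax theory (compare Mukherjee and Johnstone, 2015). For $\ell_p$ balls, the exponent is the one suggested by the estimation rates of Donoho and Johnstone (1994).

**Lemma 3.1.** *Fix $r>0$ and $0<b<1$, and put $\mu^2=2b\log N$. In M.2, let $\theta$ be uniform on $\{\mu e_1,\dots,\mu e_N\}$. As $N\to\infty$, the least Bayes risk in $\mathcal G$ is at least $(1-o(1))\,b\,r^{-1}\log N$.*

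*Proof.* The posterior weights $q_i$ are proportional to $e^{\mu X_i}$. With probability tending to one, $\max_iX_i\le(1+o(1))\sqrt{2\log N}$ and at least $N^{1-b-o(1)}$ coordinates exceed $\mu$. On this event,
$$\max_iq_i\le N^{-(1-\sqrt b)^2+o(1)}.$$
The posterior covariance $\mu^2(\operatorname{diag}q-qq^{\mathsf T})$ then has operator norm $o(1)$ and trace $(1-o(1))\mu^2$. Apply Lemma 2.1. ∎

To bound $R$ from above, let $\mathcal N$ be a finite set. The uniform mixture of the densities $N(y,I)$, $y\in\mathcal N$, has loss at most
$$\log\#\mathcal N+\tfrac12\operatorname{dist}(B\theta,\mathcal N)^2.\tag{3.1}$$

**Lemma 3.2.** *Fix $r\le1$ and $0<p\le2$. Let $\mathcal B$ be the $\ell_p$ ball in $\mathbb R^N$ of radius $\varrho=4\sqrt{(\log N)/r}$. For large $N$, there is a finite set $\mathcal N$ with*
$$\log\#\mathcal N+\tfrac12\sup_{y\in\mathcal B}\operatorname{dist}(y,\mathcal N)^2\le26\,r^{-p/2}\log N.$$

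*Proof.* Let $s=\lceil(16/r)^{p/2}\rceil\le17r^{-p/2}$. Keep the $s$ coordinates of $y$ that are largest in absolute value, round them to integers, and set the others to zero. The squared error is at most $\varrho^2s^{1-2/p}+s\le s\log N+s$. There are at most $\{N(2\varrho+3)\}^s$ possible results. The expression in the lemma is thus at most $(3/2+o(1))s\log N$. ∎

*Proof of Theorem 1.2.* Since $R_{\mathcal G}\ge R$, the first assertion needs proof only for $r\le1$. Take the $\ell_p$ ball of radius $\sqrt{\log N}$ in $\mathbb R^N$. Lemma 3.1 with $b=1/2$, Lemma 3.2 and (3.1) give $R_{\mathcal G}/R\ge r^{p/2-1}/53$ for large $N$.

For the second assertion, take the union of the segments $[0,\mu e_i]$. By Mukherjee and Johnstone (2015, Theorem 1A), the unrestricted minimax risk over vectors with at most one nonzero coordinate is $(1+o(1))(1+r)^{-1}\log N$. Apply Lemma 3.1, and let $N\to\infty$ and then $b\to1$. The reverse inequality is in Theorem 1.1. ∎

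*Proof of Theorem 1.3.* Theorem 1.1, with $p=1$ or with $p\uparrow p_*$, shows that the upper limit is at most $1-p_*/2$. It remains to prove the lower bound on $\mathcal E(r)$ for $r\le1$.

The theorem of Maurey and Pisier (1976) states that an infinite-dimensional normed space with supremal type $p_*$ contains almost isometric copies of every $\ell_{p_*}^N$. So for each $N$ there are $n$, a subspace $E\subset\mathbb R^n$ and an isomorphism $D:E\to\mathbb R^N$ with
$$\|x\|\le\|Dx\|_{\ell_{p_*}}\le2\|x\|\qquad(x\in E).$$
Let $\Pi$ be the orthogonal projection onto $E$, and let $\mu^2=\log N$. For $\Lambda>0$, consider the designs
$$A\theta=\big(\mu D\Pi\theta,\ \Lambda(I-\Pi)\theta\big),\qquad B\theta=r^{-1/2}\mu D\Pi\theta.$$
They satisfy (1.1). The uniform prior on the points $D^{-1}e_i\in\Theta_n$ gives $R_{\mathcal G}\ge(1-o(1))(2r)^{-1}\log N$ by Lemma 3.1, whatever $\Lambda$ is.

Let $\hat\theta\in\Theta_n$ be a least squares estimate from the second block of $X$, whose noise we call $Z$. Then $|(I-\Pi)(\theta-\hat\theta)|\le2|Z|/\Lambda$. Hence
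$$\|\Pi(\theta-\hat\theta)\|\le2+K_n|Z|/\Lambda,$$
where $K_n$ depends only on $\Theta_n$. As $\Lambda\to\infty$, the distance from $B(\theta-\hat\theta)$ to the ball $\mathcal B$ of Lemma 3.2, with $p=p_*$, therefore tends to zero in $L^2$, uniformly in $\theta$.

Apply (3.1) to the set $B\hat\theta+\mathcal N$. This gives $\limsup_{\Lambda\to\infty}R\le26r^{-p_*/2}\log N$, and so $\mathcal E(r)\ge r^{p_*/2-1}/53$. ∎

## 4. Constraints with bounded inefficiency

In this section $\Theta$ is the unit ball of a norm. We may assume $B\ne0$, so that $R>0$. For a positive semidefinite matrix, $\gamma_1\ge\gamma_2\ge\cdots$ denote its eigenvalues, and $\bar\gamma_N=(\gamma_1\cdots\gamma_N)^{1/N}$.

The following observation holds for any norm. If $a_N(B)>0$, choose points $x_1,\dots,x_N$ of the unit ball successively, so that each $Bx_i$ has distance at least $a_N(B)$ from the span of its predecessors. The Gram determinant of the $Bx_i$ is at least $a_N(B)^{2N}$. Thus, for $\theta$ uniform on the points $\pm x_i$, the covariance of $B\theta$ satisfies
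$$\bar\gamma_N\ge a_N(B)^2/N.\tag{4.1}$$

**Lemma 4.1.** *Suppose that $\log\det(I+Buu^{\mathsf T}B^{\mathsf T})\le\nu$ whenever $\ell(u)\le1$. If $\Sigma=\mathbb E\Delta\Delta^{\mathsf T}$ and $\mathbb E\|\Delta\|^2\le1$, then*
$$\log\det(I+B\Sigma B^{\mathsf T})\le CT_w^2\nu.$$

*Proof.* Let $\gamma_j$ be the eigenvalues of $B\Sigma B^{\mathsf T}$, and put $D=(2eT_w)^2$. We first show that, for every such $\Sigma$ and every $N$,
$$N\log(1+\bar\gamma_N/D)\le\nu.\tag{4.2}$$

Assume $\gamma_N>0$. Let $u_0=\Sigma^{1/2}V$, where the columns of $V$ are the top $N$ right singular vectors of $B\Sigma^{1/2}$. Following Lewis (1979), choose an $N\times N$ matrix $M$ maximizing $|\det M|$ subject to $\ell(u_0M)\le1$. For every $M'$ and $t>0$,
$$|\det(M+tM')|\le|\det M|\,\{1+t\ell(u_0M')\}^N.$$
Differentiating at $t=0$ gives $\operatorname{tr}(M^{-1}M')\le N\ell(u_0M')$. By the Hahn–Banach theorem, there is $v$ with $vu_0=M^{-1}$ and $\ell^*(v)\le N$.

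Since $u_0u_0^{\mathsf T}\preceq\Sigma$, we have $\|Qvu_0\|_{\rm HS}^2\le\mathbb E|Qv\Delta|^2$ for every projection $Q$. The singular values $s_1\ge s_2\ge\cdots$ of $M^{-1}$ therefore satisfy
$$\sum_{i\ge j}s_i^2\le a_j(v)^2\le T_w^2N^2/j.$$
Taking $j=\lceil i/2\rceil$ gives $s_i\le2T_wN/i$, so $|\det M|^{2/N}\ge1/D$. For $u=u_0M$ we get $\det(u^{\mathsf T}B^{\mathsf T}Bu)^{1/N}\ge\bar\gamma_N/D$. Minkowski's determinant inequality now proves (4.2).

Take $N=\lceil\nu\rceil$. Applying (4.2) to the law in (4.1) gives $a_N(B)^2\le ND(e^{\nu/N}-1)\le2D\nu$. For the given $\Sigma$ it follows that
$$\sum_{j\ge N}\log(1+\gamma_j)\le\sum_{j\ge N}\gamma_j\le a_N(B)^2\le2D\nu.$$
Fewer than $\nu$ indices satisfy $j<N$. Suppose $N'$ of them have $\gamma_j\ge1$. By (4.2) with $N'$ in place of $N$,
$$\sum_{j<N}\log(1+\gamma_j)\le\nu\log2+\sum_{j\le N'}\log\gamma_j\le\nu(\log2+\log D+1).\qquad∎$$

*Proof of Theorem 1.4.* **Sufficiency.** We absorb the past into the norm
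$$\|x\|_\circ^2=\|x\|^2+|Ax|^2/R,\qquad\text{for which}\qquad\ell_\circ(u)^2=\ell(u)^2+\|Au\|_{\rm HS}^2/R.$$
By the Hahn–Banach theorem, every $v$ can be written as $v_1+v_2A/\sqrt R$, with $\ell^*(v_1)$ and $\|v_2\|_{\rm HS}$ both at most $\ell_\circ^*(v)$. Removing $j-1$ directions for each term gives $a^\circ_{2j-1}(v)\le(T_w+1)\ell_\circ^*(v)/\sqrt j$. So the new norm has weak type 2 constant at most $3T_w$.

If $\ell_\circ(u)\le1$ and $\vartheta=uG$, then Lemma A.2 and (2.1) give
$$\log\det(I+Buu^{\mathsf T}B^{\mathsf T})=2\,\mathsf I(\vartheta;Y)\le2J(\vartheta)+2\,\mathsf I(\vartheta;X)\le CR+\|Au\|_{\rm HS}^2\le C'R.$$
Thus Lemma 4.1 applies to the new norm with $\nu=C'R$.

Now take any prior on $\Theta$. With $X_s=\sqrt sA\theta+Z$, put
$$g(s)=\mathsf I(\theta;Y\mid X_s),\qquad\Delta_s=\mathbb E[\theta\mid X_s,Y]-\mathbb E[\theta\mid X_s]\in2\Theta.$$
By (2.1), $g(s)\le g(1/2)\le2J(\theta/\sqrt2)\le2R$ for $s\ge1/2$. The chain rule gives $g(s)=\mathsf I(\theta;Y)+\mathsf I(\theta;X_s\mid Y)-\mathsf I(\theta;X_s)$. Using (2.1) again,
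$$g(1/2)-g(1)=\frac12\int_{1/2}^1\mathbb E|A\Delta_s|^2\,ds.$$
Hence some $s\in[1/2,1]$ has $\mathbb E|A\Delta_s|^2\le8R$, and so $\mathbb E\|\Delta_s\|_\circ^2\le12$. For this $s$,
$$\mathbb E\operatorname{Cov}(B\theta\mid X)\preceq B\,\mathbb E[\Delta_s\Delta_s^{\mathsf T}]\,B^{\mathsf T}+\mathbb E\operatorname{Cov}(B\theta\mid X_s,Y).$$
The last matrix has trace at most $2g(s)\le4R$. For positive semidefinite matrices,
$$\log\det(I+12S_1+S_2)\le12\log\det(I+S_1)+\operatorname{tr}S_2.$$
Lemma 4.1, applied to $\Delta_s/\sqrt{12}$, gives $\bar R\le CT_w^2R$.

**Necessity.** Suppose $E_0=\sup_r\mathcal E(r)<\infty$. By Theorem 1.3, $p_*=2$. Pisier (1982) proved that, in a space of type greater than 1, the projection of vector-valued $L^2$ functions onto the first Gaussian chaos is bounded. Let $K$ be its norm.

Apply this projection to a measurable maximizer $\theta(G)\in\Theta_n$ of $\langle v\theta,G\rangle$. The result is $uG$ with $\ell(u)\le K$, so
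$$\mathbb E\max_{\theta\in\Theta_n}\langle v\theta,G\rangle=\operatorname{tr}(vu)\le K\ell^*(v).$$

Given $v$ and $j$ with $a_j(v)>0$, take $B=\sqrt j\,v/a_j(v)$ and $A=\sqrt r\,B$. As $r\to0$, the posterior covariance under the prior in (4.1) tends to the prior covariance. Lemma 2.1 therefore gives $\liminf_{r\to0}R_{\mathcal G}\ge\frac j2\log2$.

Let $\omega=\mathbb E\max_\theta\langle B\theta,G\rangle$. By Sudakov's inequality, $B\Theta_n$ has a $t$-net of log-cardinality at most $C\omega^2/t^2$. Taking $t^2=\omega$ in (3.1) gives, for every $r$,
$$R\le C\omega\le CK\sqrt j\,\ell^*(v)/a_j(v).$$
Since $R_{\mathcal G}\le E_0R$, we conclude that $\sqrt j\,a_j(v)\le CE_0K\ell^*(v)$, uniformly in $n$. ∎

## Appendix

In both lemmas, $\Theta$ is the unit ball of a norm.

**Lemma A.1.** *For matrices $A_1$ and $F$, put $e(\vartheta)=\operatorname{mmse}(F\vartheta\mid A_1\vartheta+Z)$. Let $M$ be the supremum of $e$ over $\Theta$-valued random vectors. Then every random vector with a finite sixth moment satisfies*
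$$e(\vartheta)\le CM\{1+(\mathbb E\|\vartheta\|^6)^{1/2}\}.$$

*Proof.* The argument of Lemma 2.1, with squared error loss, gives an estimator $\hat f$ of $F\theta$ whose risk is at most $M$ on $\Theta$. For $t\ge2$, define
$$\hat f_t(x)=t\,\mathbb E\hat f\big(x/t+\sqrt{1-t^{-2}}\,G\big).$$
At $\theta\in t\Theta$, its error is $t$ times the Ornstein–Uhlenbeck average, with correlation $1/t$, of the error of $\hat f$ at $\theta/t$. Such an average is a contraction from $L^2$ to $L^4$ when the correlation is at most $1/\sqrt3$ (Nelson, 1973). Applying this to the length of the error gives
$$(\mathbb E_\theta|\hat f_t-F\theta|^4)^{1/4}\le t\sqrt M\qquad(\theta\in t\Theta).$$

Let $\vartheta'$ be a fresh posterior draw. Let $E_j$ be the event that $j$ is the least positive integer with $\vartheta,\vartheta'\in2^j\Theta$. Comparing both $F\vartheta$ and $F\vartheta'$ with $\hat f_{2^j}$ shows that $|F(\vartheta-\vartheta')|1_{E_j}$ has $L^4$ norm at most $2^{j+1}\sqrt M$. By Cauchy–Schwarz,
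$$2e(\vartheta)=\mathbb E|F(\vartheta-\vartheta')|^2\le M\sum_{j\ge1}4^{j+1}\,\mathbb P(E_j)^{1/2}.$$
For $j\ge2$ we have $\mathbb P(E_j)\le2^{1-6(j-1)}\mathbb E\|\vartheta\|^6$. Summing the series proves the lemma. ∎

**Lemma A.2.** *If $\ell(u)\le1$, then $J(uG)\le1200R$.*

*Proof.* Let $\vartheta=uG/5$, so that $\mathbb P(\vartheta\notin\Theta)\le1/25$. Let $M_t=\operatorname{mmse}(B\vartheta\mid X,\sqrt tB\vartheta+Z')$, and let $\Delta$ be the error of any estimator of $B\vartheta$ from these data.

Given the data, $\Delta$ is Gaussian with total variance $M_t$. The conditional fourth moment of $|\Delta|$ is at most three times the square of its conditional second moment. The Paley–Zygmund inequality gives $\mathbb P(|\Delta|^2\ge M_t/2)\ge1/12$. Therefore
$$\mathbb E\big[|\Delta|^2\mid\vartheta\in\Theta\big]\ge\Big(\frac1{12}-\frac1{25}\Big)\frac{M_t}2\ge\frac{M_t}{48}.$$
Apply this to the Bayes estimator for the prior conditioned on $\Theta$, and integrate over $t\in[0,1]$. By (2.1), $J(\vartheta)\le48R$.

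Multiplying the parameter by 5 multiplies squared errors by 25 and makes both observations more informative. So (2.1) also gives $J(5\vartheta)\le25J(\vartheta)$. ∎

## References

Brown, L. D., George, E. I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* **36**.

Chen, R. Y. and Tropp, J. A. (2014). Subadditivity of matrix φ-entropy and concentration of random matrices. *Electron. J. Probab.* **19**.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**.

George, E. I. and Xu, X. (2008). Predictive density estimation for multiple regression. *Econometric Theory* **24**.

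Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46**.

Lewis, D. R. (1979). Ellipsoids defined by Banach ideal norms. *Mathematika* **26**.

Lieb, E. H. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* **11**.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* **58**.

Milman, V. D. and Pisier, G. (1986). Banach spaces with a weak cotype 2 property. *Israel J. Math.* **54**.

Mukherjee, G. and Johnstone, I. M. (2012). On the within-family Kullback–Leibler risk in Gaussian predictive models. arXiv:1212.0325.

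Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the predictive density in sparse Gaussian models. *Ann. Statist.* **43**, 937–961.

Mukherjee, G. and Johnstone, I. M. (2022). On minimax optimality of sparse Bayes predictive density estimates. *Ann. Statist.* **50**.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**.

Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55**.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

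Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.* **115**.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Xu, X. and Liang, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* **16**.

Zhai, P. S. and Ročková, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.
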